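\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Sch}{\boldsymbol{\Theta}}

\title{A Short Proof of a Corrected Operator-based\\ Characterization of STL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Rousseas and Dimarogonas equates the satisfaction of a nested Signal Temporal Logic (STL) formula with the satisfaction of a tree of sets, and with the invariance of a set built from the predicates' reachability value functions. Both equivalences are false as printed, as scalar examples show. We correct the statement and give a short, self-contained proof of the corrected theorem for every bounded-time formula and every trajectory, with no restriction on nesting, negation or singular intervals. In the correction, time windows become sets of times, a disjunction selects a branch whenever it is invoked, and on-line parameter updates may not create obligations in the past. The proof consists of one inequality and two inductions. Finitely many windows do not suffice in general. They do suffice when the predicates switch finitely often along the trajectory, and also for negation-free formulae with continuous predicates whose disjunctions lie outside all temporal operators or have a non-singular eventually as their nearest temporal ancestor.
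\end{abstract}

\section{Introduction}
An autonomous system has to decide which of its tasks to carry out and when, and then has to execute those decisions under its dynamics. Signal Temporal Logic (STL) \cite{MN} describes such tasks, whereas feedback design is best suited to keeping a state inside a set. An exact translation from the former to the latter is therefore a natural link between planning and control.

Control Barrier Functions (CBFs) provide a sufficient condition of this kind for simple formulae \cite{LD}, and reachability analysis takes input constraints into account \cite{Chen}. For nested formulae, Yu, Tan and Dimarogonas \cite{YTD} introduced the signal Temporal Logic Tree (sTLT). Marchesini et al.\ \cite{Mar} encode an always-eventually nesting by a prescribed number of repetitions, and Peng et al.\ \cite{Peng} obtain a sufficient condition by a recursive CBF design. In discrete time, So et al.\ \cite{So} use value functions that depend on the state history.

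The closest work is that of Rousseas and Dimarogonas \cite{RD}, who introduced the CBF-STL operator. It attaches a parametrized time window to the value function of a predicate. Their main result, \cite[Thm.~8]{RD}, states that three conditions are equivalent: satisfaction of the sTLT, satisfaction of the formula, and non-negativity of a function $\sigma$ assembled from these operators. The argument passes through seven auxiliary theorems on particular nesting patterns and through the tree results of \cite{YTD}.

That theorem cannot be proved verbatim, because it is false (Prop.~\ref{prop:false}). \textbf{What we prove is a corrected statement}, Thm.~\ref{thm:main}. It keeps the three-way equivalence for all formulae and trajectories, and it still uses only one value function per predicate or negated predicate. There are three changes:
\begin{enumerate}
\item windows, both in the operator and in the tree, become sets of times, and a parameter has one copy for each instant at which its vertex is invoked;
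\item a disjunction selects a branch each time it is invoked;
\item an on-line update of the parameters may not create an obligation in the past.
\end{enumerate}
Prop.~\ref{prop:false} shows that each of these three aspects of the original needs repair. The parameters are in general infinite-dimensional. Thm.~\ref{thm:finite} recovers finitely many windows under either of the two hypotheses given in the abstract; the second one covers all formulae simulated in \cite{RD}.

The simplification comes from never composing two temporal operators. Each vertex of the formula passes a set of times to its children, and the dynamics enter only at the leaves. The whole proof of Thm.~\ref{thm:main} is Props.~\ref{prop:leaf} and \ref{prop:tree} and one further paragraph. It uses no result of \cite{RD} or \cite{YTD}.

The logical ingredients are not new. Our parameters are Skolem functions. For dense-time temporal logic they appear as the selection functions that Ferr\`ere, Maler and Ni\v{c}kovi\'c \cite{FMN} propagate down a formula to explain a trace. The sharing of witnesses in Thm.~\ref{thm:finite} goes back to Alur, Feder and Henzinger \cite{AFH}. Interval decompositions of signals that switch finitely often are standard \cite{MN}; see \cite{YLB} for a recent sound and complete one. Our contribution is the corrected invariance theorem, its direct proof, and the counterexamples.

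\subsubsection*{Notation}
We write $s+[a,b]=[s+a,s+b]$, and $S+I$ for the Minkowski sum of two sets. Functions may take the values $\pm\infty$, and $\inf\emptyset=+\infty$. A single point counts as an interval. The interval $[a,b]$ is non-singular if $a<b$.

\section{Problem Formulation}
Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad x\in\mathcal X\subseteq\mathbb R^n,\quad u\in\mathcal U .
\end{equation}
A \emph{trajectory} is a solution $x:\Rp\to\mathcal X$ under a measurable input with values in $\mathcal U$. We assume that every state starts a trajectory. Since \eqref{eq:sys} is time-invariant, $x(t+\cdot)$ is a trajectory whenever $x$ is one and $t\geq0$.

A predicate $\mu$ is given by an arbitrary function $h:\mathcal X\to\mathbb R$. Formulae are generated by
\[
\phi::=\mathrm{True}\mid\mu\mid\neg\phi\mid\phi_1\wedge\phi_2\mid\phi_1U_{[a,b]}\phi_2,
\qquad 0\leq a\leq b<\infty .
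\]

\begin{define}[Semantics \cite{MN}]\label{def:sem}
The Boolean connectives have their usual meaning, and $(x,s)\models\mu$ iff $h(x(s))\geq0$. The formula $\phi_1U_{[a,b]}\phi_2$ holds at $s$ iff there is $w\in s+[a,b]$ such that $\phi_2$ holds at $w$ and $\phi_1$ holds throughout $[s,w]$. Such a $w$ is a \emph{witness} for $s$. The derived temporal operators are
\[
F_{[a,b]}\phi=\mathrm{True}\,U_{[a,b]}\phi,\qquad
G_{[a,b]}\phi=\neg F_{[a,b]}\neg\phi,\qquad
\phi_1R_{[a,b]}\phi_2=\neg(\neg\phi_1U_{[a,b]}\neg\phi_2).
\]
Thus $\phi_1R_{[a,b]}\phi_2$ holds at $s$ iff, for every $w\in s+[a,b]$, either $\phi_2$ holds at $w$ or $\phi_1$ holds somewhere in $[s,w]$.
\end{define}

By these dualities and De Morgan's laws, negations can be pushed down to the predicates. True and False are predicates with $h\equiv1$ and $h\equiv-1$. The negation of a predicate is again a predicate, whose function $\bar h$ equals $1$ where $h<0$ and $-1$ elsewhere.

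We may therefore regard any formula $\phi$ as a tree with inner vertices labelled $\wedge,\vee,G,F,U,R$ and with predicates $h_1,\dots,h_K$ at its leaves. The subformula at a vertex $v$ is $\phi_v$, and the children of $v$ are $v_1$ and, if present, $v_2$. The \emph{horizon} $H$ is the largest sum of the upper bounds $b$ along a path from the root to a leaf.

\section{CBF-STL Operator Definition}
\subsection{Preliminaries}
For $\xi\in\mathcal X$ and $t\leq0$, the reachability value function of $h$ is
\[
V_h(\xi,t)=\sup\{h(y(r)) : y\text{ a trajectory},\ y(0)=\xi,\ 0\leq r\leq -t\}.
\]
It is non-increasing in $t$, and $V_h(\xi,0)=h(\xi)$. For any trajectory $x$, the choice $y=x(t+\cdot)$ gives
\begin{equation}\label{eq:V}
V_h(x(t),t-s)\geq h(x(s))\qquad(0\leq t\leq s).
\end{equation}
For a negated predicate, $V_{\bar h}$ equals $1$ where $V_{-h}>0$ and $-1$ elsewhere, so it can be read off from $V_{-h}$.

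\subsection{The Operator of a Set of Times}
\begin{define}
For $S\subseteq\Rp$ and $t\geq0$, let
\[
\T_SV_h(\xi,t)=\inf_{s\in S,\ s\geq t}V_h(\xi,t-s).
\]
\end{define}
By monotonicity, $\T_{[\alpha,\beta]}V_h(\xi,t)$ equals $V_h(\xi,t-\alpha)$ for $t\leq\alpha$ and $h(\xi)$ for $\alpha<t\leq\beta$. This is exactly the CBF-STL operator of \cite[Def.~3]{RD} with initial time $0$. For $t>\beta$, where that operator is left undefined, ours is $+\infty$. Note also that $\T_{S\cup S'}V_h=\min\{\T_SV_h,\T_{S'}V_h\}$.

\begin{proposition}\label{prop:leaf}
Let $S\subseteq\Rp$ and let $x$ be a trajectory.
\begin{itemize}
\item[(a)] If $t\in S$, then $h(x(t))\geq\T_SV_h(x(t),t)$.
\item[(b)] If $h(x(s))\geq0$ for all $s\in S$, then $\T_SV_h(x(t),t)\geq0$ for all $t\geq0$.
\end{itemize}
\end{proposition}
\begin{proof}
For (a), take $s=t$ in the infimum. For (b), every term of the infimum is non-negative by \eqref{eq:V}.
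\end{proof}

\section{CBF-STL Operator Composition}
\subsection{Schedules and Nesting Rules}
\begin{define}
A \emph{schedule} $\tau$ consists of
\begin{itemize}
\item a function $\tau_v:\Rp\to[0,b-a]$ for each vertex $v$ labelled $F_{[a,b]}$ or $U_{[a,b]}$, for which we put $w_v(s)=s+a+\tau_v(s)$;
\item a function $\tau_v:\Rp\to\{0,1\}$ for each vertex $v$ labelled $\vee$ or $R_{[a,b]}$, for which we put $Q_v=\tau_v^{-1}(1)$.
\end{itemize}
These functions are unconstrained and independent of one another. The set of schedules is $\Sch$.
\end{define}

When $v$ is invoked at time $s$, it invokes its child $v_i$ at all times in the set $D_{v,i}(s)$ given by
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c}
v & D_{v,1}(s) & D_{v,2}(s)\\ \hline
\wedge & \{s\} & \{s\}\\
\vee & \{s\}\cap Q_v & \{s\}\setminus Q_v\\
G_{[a,b]} & s+[a,b] & \\
F_{[a,b]} & \{w_v(s)\} & \\
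U_{[a,b]} & [s,w_v(s)] & \{w_v(s)\}\\
R_{[a,b]} & [s,s+b]\cap Q_v & \{w\in s+[a,b] : [s,w]\cap Q_v=\emptyset\}
\end{array}
\end{equation}
Starting at the root, a schedule thus assigns a set of times $S_v=S_v(\tau)$ to every vertex:
\begin{equation}\label{eq:S}
S_{\rm root}=\{0\},\qquad S_{v_i}=\bigcup_{s\in S_v}D_{v,i}(s).
\end{equation}
These sets lie in $[0,H]$ and depend on neither the trajectory nor the dynamics.

\subsection{Correctness of the Rules}
For a trajectory $x$, let $P_v=\{s\geq0:(x,s)\models\phi_v\}$. By Def.~\ref{def:sem}, the sets $P_k$ at the leaves determine all the others. Nothing else about $x$ enters the next proposition, so it holds for arbitrary leaf sets $P_k\subseteq\Rp$.

\begin{proposition}\label{prop:tree}
\leavevmode
\begin{itemize}
\item[(a)] If a schedule has $S_k\subseteq P_k$ at every leaf $k$, then $0\in P_{\rm root}$.
\item[(b)] If $0\in P_{\rm root}$, then some schedule has $S_v\subseteq P_v$ at every vertex $v$.
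\end{itemize}
\end{proposition}
\begin{proof}
For an inner vertex $v$ and a time $s$, consider the condition
\begin{equation}\label{eq:local}
D_{v,i}(s)\subseteq P_{v_i}\quad\text{for each child }v_i .
\end{equation}

(a) For any schedule, \eqref{eq:local} implies $s\in P_v$. For $\wedge$, $\vee$ and $G$ this is immediate. For $F$ and $U$, it says that $w_v(s)$ is a witness. For $R$, let $w\in s+[a,b]$. Either $[s,w]$ meets $Q_v$, and then it contains a point of $D_{v,1}(s)\subseteq P_{v_1}$, or it does not, and then $w\in D_{v,2}(s)\subseteq P_{v_2}$.

Hence, by \eqref{eq:S}, if $S_{v_i}\subseteq P_{v_i}$ for all children of $v$, then $S_v\subseteq P_v$. Induction from the leaves gives $\{0\}\subseteq P_{\rm root}$.

(b) At $F$ and $U$ vertices, let $w_v(s)$ be a witness for $s$ if $s\in P_v$, and $s+a$ otherwise. At $\vee$ and $R$ vertices, let $Q_v=P_{v_1}$. Then $s\in P_v$ implies \eqref{eq:local}. For $\wedge,\vee,G,F,U$ this restates Def.~\ref{def:sem}. For $R$, we have $D_{v,1}(s)\subseteq Q_v=P_{v_1}$; and if $w\in D_{v,2}(s)$, then $[s,w]$ misses $P_{v_1}$, so $s\in P_v$ forces $w\in P_{v_2}$.

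Hence, by \eqref{eq:S}, $S_v\subseteq P_v$ implies $S_{v_i}\subseteq P_{v_i}$. Induction from the root finishes the proof.
\end{proof}

\section{Scheduling \& Formula Satisfaction}
\subsection{The Original Statement}
For every formula and trajectory, \cite[Thm.~8]{RD} asserts that
\begin{equation}\label{eq:orig}
(x,0)\cong\mathcal T
\iff (x,0)\models\phi
\iff \exists\,\hat\tau(\cdot)\ \forall t\geq0:\ \sigma(x(t),t,\hat\tau(t))\geq0 .
\end{equation}
There, $\cong$ is the semantics of the sTLT $\mathcal T$ in \cite[Defs.~13--14]{YTD}, which assigns one interval to each set node of a path. The parameter $\hat\tau(\cdot)$ is an arbitrary function with values in a box. The function $\sigma$ is obtained by composing operators along each path and combining the leaves with $\min$ at conjunctions and $\max$ at disjunctions.

\begin{proposition}\label{prop:false}
Consider $\dot x=u$, $|u|\leq1$, and the predicates $\mu_\pm$ with $h_\pm(\xi)=\pm\xi$, whose value functions are $V_\pm(\xi,t)=\pm\xi-t$.
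\begin{itemize}
\item[(a)] The first equivalence in \eqref{eq:orig} fails for $G_{[0,2]}F_{[0,2]}\mu_+$.
\item[(b)] With the $\sigma$ of \cite{RD}, the second equivalence fails for a formula that has no parameters.
\item[(c)] If $\hat\tau(\cdot)$ is unrestricted, the second equivalence fails for $F_{[0,4]}\mu_+$, whatever the function $\sigma$ and the parameter set.
\item[(d)] Some trajectory $x$ satisfying $\phi=G_{[0,1]}(\mu_+\vee F_{[2,2]}\mu_-)$ has the following property. Every finite $\min$/$\max$ combination of functions $\T_{[\alpha,\beta]}V_\pm$ with fixed windows that is non-negative along $x$ is also non-negative along a trajectory violating $\phi$. This holds whichever constant value each operator is given after its window.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The trajectory $x(t)=-|t-2|$ satisfies the formula, because $2$ is a witness for every $s\in[0,2]$. The sTLT semantics requires $\mu_+$ on an interval $t'+[0,2]$, but $\mu_+$ holds at only one instant.

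(b) The formulae $G_{[0,2]}(\mu_+\vee\mu_-)$ and $G_{[0,2]}\mu_+\vee G_{[0,2]}\mu_-$ receive the same function $\sigma=\max\{\T_{[0,2]}V_+,\T_{[0,2]}V_-\}$. The trajectory $x(t)=t-1$ satisfies the first and violates the second.

(c) Both $y(t)=-\min\{1,|t-3|\}$ and $z(t)=-\min\{1,|t-1|\}$ satisfy the formula. If the equivalence held, each would have a parameter function making $\sigma\geq0$. Use that of $y$ for $t\leq2$ and that of $z$ for $t>2$. Then $\sigma\geq0$ along $x\equiv-1$, which violates the formula.

(d) See the Appendix.
\end{proof}

\subsection{Formula Satisfaction}
From here on, $\cong$ and $\sigma$ have the following corrected meanings.

\begin{define}\label{def:main}
Let $\mathbb X_v=\{y(0): y\text{ a trajectory},\ (y,0)\models\phi_v\}$ be the satisfying set of $v$; at a leaf, $\mathbb X_k=\{h_k\geq0\}$. We write $(x,0)\cong\mathcal T$ if there is a schedule such that $x(s)\in\mathbb X_v$ for every vertex $v$ and every $s\in S_v$. Further, let
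\[
\sigma(\xi,t,\tau)=\min_{1\leq k\leq K}\T_{S_k(\tau)}V_{h_k}(\xi,t).
\]
A function $\hat\tau:\Rp\to\Sch$ is \emph{admissible} if, for every leaf $k$ and all $0\leq t\leq t'$,
\[
t\in S_k(\hat\tau(t'))\ \Longrightarrow\ t\in S_k(\hat\tau(t)).
\]
\end{define}
In words, a plan may be revised at will, provided that any past obligation of the new plan was in force when it fell due. Constant functions are admissible.

\begin{thm}\label{thm:main}
For every STL formula $\phi$ and every trajectory $x$ of \eqref{eq:sys}, the following are equivalent, with the notions of Def.~\ref{def:main}:
\begin{itemize}
\item[(i)] $(x,0)\cong\mathcal T$;
\item[(ii)] $(x,0)\models\phi$;
\item[(iii)] there is an admissible $\hat\tau$ such that $\sigma(x(t),t,\hat\tau(t))\geq0$ for all $t\geq0$.
\end{itemize}
When they hold, $\hat\tau$ can be taken constant.
\end{thm}
\begin{proof}
(ii)$\Rightarrow$(i). Take the schedule of Prop.~\ref{prop:tree}(b). For $s\in S_v\subseteq P_v$, the trajectory $x(s+\cdot)$ satisfies $\phi_v$ at time $0$, so $x(s)\in\mathbb X_v$.

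(i)$\Rightarrow$(iii). Let $\hat\tau$ be constantly equal to the schedule in (i). At each leaf, $h_k(x(s))\geq0$ for $s\in S_k$, so Prop.~\ref{prop:leaf}(b) gives $\sigma\geq0$ at all times.

(iii)$\Rightarrow$(ii). Let $k$ be a leaf and $s\in S_k(\hat\tau(H))$. Since $s\leq H$, admissibility gives $s\in S_k(\hat\tau(s))$. By Prop.~\ref{prop:leaf}(a), $h_k(x(s))\geq\sigma(x(s),s,\hat\tau(s))\geq0$. Thus $S_k(\hat\tau(H))\subseteq P_k$ at every leaf, and Prop.~\ref{prop:tree}(a) gives (ii).
\end{proof}

\begin{remark}
Suppose that $\phi$ is built from predicates by $\wedge,G,F,U$, and that no $F$ or $U$ lies below a $G$ or in the left argument of a $U$. Then each $\tau_v$ is read at a single instant, so a schedule reduces to a point of a box. Each $S_k$ is one window with endpoints affine in that point, and our $\sigma$ is the one of \cite{RD}. Leaves below $v$ automatically read the same $\tau_v$, so no adjacency matrix is needed to identify shared parameters.
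\end{remark}

\subsection{Finitely Many Repetitions}
The construction in \cite{RD} aims at finitely many repetitions of each operator. By Prop.~\ref{prop:false}(d), this requires a hypothesis. The next result gives two; it is not needed for Thm.~\ref{thm:main}.

\begin{thm}\label{thm:finite}
Let $(x,0)\models\phi$, and assume one of the following.
\begin{itemize}
\item[(a)] Each set $\{t\in[0,H]:h_k(x(t))\geq0\}$ is a finite union of intervals.
\item[(b)] The formula is built without negation from continuous predicates by $\wedge,\vee,G,F,U$. For each disjunction that has a temporal ancestor, the nearest one is an $F_{[a,b]}$ with $a<b$.
\end{itemize}
Then the constant schedule in Thm.~\ref{thm:main} can be chosen so that every $S_k$ is a finite union of intervals. In case (b), the intervals are compact and their number is bounded in terms of $\phi$ alone, so $\sigma$ is the minimum of boundedly many CBF-STL operators.
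\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

\section{Methodological Example}
Take the running example $F_{[0,15]}(G_{[2,10]}\mu_1\vee\mu_2U_{[5,10]}\mu_3)$ of \cite{YTD,RD}. A schedule reduces to $\theta\in[0,15]$, $\theta'\in[0,5]$ and one bit. According to the bit, \eqref{eq:table} gives either
\[
S_1=[\theta+2,\theta+10],\quad S_2=S_3=\emptyset,
\]
or
\[
S_1=\emptyset,\quad S_2=[\theta,\theta+5+\theta'],\quad S_3=\{\theta+5+\theta'\}.
\]
Maximizing $\sigma$ over the bit yields the expression $\max\{\mathbf V_1,\min\{\mathbf V_2,\mathbf V_3\}\}$ of \cite{RD}, where $\mathbf V_k$ is the operator of the $k$-th window applied to $V_{h_k}$. Admissibility adds what that expression lacks: one may not switch to a branch whose earlier obligations were never enforced.

For a repeated task, consider $G_{[p,q]}F_{[a,b]}G_{[c,d]}\mu$ with $a<b$ and $h$ continuous. The proof of Thm.~\ref{thm:finite}(b) supplies witnesses $w_1<\dots<w_N$ in $[p+a,q+b]$ that meet every window $s+[a,b]$, $s\in[p,q]$. Consecutive witnesses are at most $b-a$ apart, since a longer gap would contain such a window. Hence
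\[
\sigma=\min_{j\leq N}\T_{[w_j+c,\,w_j+d]}V_h,\qquad
w_j=p+a+\theta_1+\dots+\theta_j,
\]
with $\theta_j\in[0,b-a]$ and $w_N\geq q+a$. The partial sums used for repetitions in \cite[Thm.~1]{RD} thus arise without a special nesting rule.

\section{Conclusions \& Future Works}
With the three corrections in Def.~\ref{def:main} and the nesting rules \eqref{eq:table}, the operator characterization holds for all bounded-time STL formulae and has an elementary proof. It is a statement about trajectories. We make no claim that $\sigma$ is a valid CBF, or that an on-line controller based on it remains feasible. Designing admissible update laws with such a guarantee is the natural next step.

\section*{Appendix}
\subsubsection*{Proof of Prop.~\ref{prop:false}(d)}
Let $x$ be $2$-periodic, equal to $\frac17t^3\sin(\pi/t)$ on $(0,1]$ and to $0$ on $[1,2]$. It is $1$-Lipschitz, hence a trajectory. It satisfies $\phi$ because $x(s+2)=x(s)$.

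Let $\sigma$ be a finite combination that is non-negative along $x$. Choose $\varepsilon\in(0,1)$ so that no window has an endpoint in $(2,2+3\varepsilon)$. On the region $2<t<2+\varepsilon$, $|\xi|\leq\varepsilon$, each operator is constant (expired window), equal to $\pm\xi$ (current window), or equal to $\pm\xi+\alpha-t>0$ (future window). So, in this region, whether $\sigma(\xi,t)\geq0$ depends only on the sign of $\xi$. For $2<t<2+\varepsilon$, the trajectory $x$ stays in the region and takes positive values. Hence $\sigma\geq0$ at every point of the region with $\xi>0$.

Choose consecutive zeros $c<c'$ of $x$ in $(2,2+\varepsilon)$ between which $x<0$, and reverse the sign of $x$ on $(c,c')$. The result $y$ is a trajectory along which $\sigma\geq0$. For $s\in(c-2,c'-2)$ we have $y(s)<0$ and $y(s+2)>0$, so $y$ violates $\phi$. \qed

\subsubsection*{Proof of Thm.~\ref{thm:finite}}
By Prop.~\ref{prop:leaf}(b), it suffices to find a schedule whose leaf sets have the stated form and satisfy $S_k\subseteq P_k$.

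\emph{Case (a).} Replace each $P_k$ by $P_k\cap[0,H]$ and recompute the other sets $P_v$. We still have $0\in P_{\rm root}$: apply Prop.~\ref{prop:tree}(b) to the old sets and then Prop.~\ref{prop:tree}(a) to the new ones, using $S_k\subseteq[0,H]$.

A set is \emph{semilinear} if it is a finite Boolean combination of affine half-spaces. Projections of semilinear sets are semilinear, by Fourier--Motzkin elimination (see \cite[Ch.~1]{vdD}). Hence so is any set defined from semilinear sets using affine inequalities, Boolean connectives and real quantifiers. The semilinear subsets of $\mathbb R$ are the finite unions of intervals.

It follows that every $P_v$ is semilinear, as is the relation ``$w$ is a witness for $s$'' at each $F$ or $U$ vertex. In the proof of Prop.~\ref{prop:tree}(b), choose $w_v(s)$ to be the midpoint of the first connected component of the set of witnesses for $s$. This choice is definable in the above sense, so the graph of $w_v$ is semilinear. So is $Q_v=P_{v_1}$. By \eqref{eq:table} and \eqref{eq:S}, every $S_v$ is then semilinear.

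\emph{Case (b).} First, every $P_v$ is closed. This holds at the leaves by continuity, and it is clearly preserved by $\wedge$, $\vee$ and $G$. For $F$ and $U$, let $s_n\to s$ have witnesses $w_n$, and pass to a subsequence with $w_n\to w$. Every point of $[s,w]$ is a limit of points of $[s_n,w_n]$, and the children's sets are closed, so $w$ is a witness for $s$.

We now choose the schedule from the root down, keeping each $S_v$ a finite union of disjoint compact intervals contained in $P_v$. Off $S_v$, the values of $\tau_v$ are irrelevant. At $\wedge$ and $G$, and at $F$ or $U$ with $a=b$, there is no choice to make. Each child receives $S_v+I$ for a compact interval $I$, so the property is preserved and the number of intervals does not grow.

Let $v$ be a $U_{[a,b]}$ vertex with $\delta=b-a>0$; the case of $F$ is the same with left argument True. Let $[p,q]$ be one of the intervals of $S_v$, and let $w^*$ be a witness for $q$. The left argument holds on $[p,q]\subseteq P_v$ and on $[q,w^*]$, hence on $[p,w^*]$. Consider the compact set
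\[
W=P_{v_2}\cap[p+a,w^*].
\]
For $s\in[p,q]$, every point of $W$ in the window $s+[a,b]$ is therefore a witness for $s$. There is such a point: a witness for $s$ either lies in $W$ or exceeds $w^*$, and in the latter case $w^*$ itself lies in the window.

Cover $[p+a,q+b]$ by $\lceil(q-p)/\delta\rceil+1$ closed cells of length $\delta$. Let $W'$ consist of the least and the greatest point of $W$ in each cell that meets $W$. A window also has length $\delta$, so its intersection with a cell is an initial or a final segment of that cell. Thus every window that meets $W$ also meets $W'$. For $s\in[p,q]$, let $w_v(s)$ be the least point of $W'$ in $s+[a,b]$; this is non-decreasing in $s$. From $[p,q]$, the left child then receives the interval $[p,w_v(q)]\subseteq P_{v_1}$, and the right child receives at most $2\lceil H/\delta\rceil+2$ points of $P_{v_2}$.

Finally, let $v$ be a disjunction. By hypothesis, only Boolean vertices separate it from the root or from a non-singular $F$, so $S_v$ is finite. The choice $Q_v=P_{v_1}$ splits $S_v$ into finite subsets of $P_{v_1}$ and $P_{v_2}$.

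Each vertex multiplies the number of intervals by a factor bounded in terms of $\phi$ alone, which gives the uniform bound. \qed

\end{document}
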